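\documentclass[pre,aps,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\crit}{\mathrm{cr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Exact rate function and order of the splitting transition in spectral linear statistics of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study large deviations of $A=N^{-1}\sum_{i=1}^N|x_i|^m$, where $0<m<2$ and $x_i$ are the rescaled eigenvalues of a Gaussian $\beta$-ensemble. When $A$ exceeds a critical value $A_{\crit}$, the optimal spectrum splits in two. Valov, Meerson and Sasorov predicted that this transition has order $1+1/|m-1|$. We find the $N\to\infty$ rate function of the split phase in closed parametric form for all $0<m<2$. We prove that the order is instead $2/(1-m)$ for $m<1$ and $2m/(m-1)$ for $m>1$, and we compute the amplitudes. For $m=1$ we prove that the order is infinite, with singular part asymptotic to $\pi^2e^{-4}\eps^2e^{-4\sqrt2/(\pi\eps)}$, where $\eps=A-A_{\crit}$. Finally, we prove that these singularities are universal. The same exponents, and a single amplitude formula, hold for real-analytic confining potentials and for statistics that differ from $|x|^m$ by an analytic function and grow more slowly than the potential. This is true at every splitting point that obeys explicit non-degeneracy conditions, with no symmetry assumed and for any finite number of spectral intervals.
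\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and formalism}
\label{intro}

Conditioning a large random matrix on an atypical value of a linear statistic deforms its spectrum. If the deformation changes the topology of the spectrum, the rate function of the statistic becomes singular. A gap that opens in a smooth potential typically produces a third-order transition \cite{GWW,MOR}. This paper determines the singularity when the gap is opened by a cusp of the statistic.

Consider $N$ rescaled eigenvalues with joint density and linear statistic
\begin{equation}\label{model}
P_\beta(\bm x)\propto\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^Ne^{-\beta NV(x_i)},\qquad A=\frac1N\sum_{i=1}^Nf(x_i),
\end{equation}
where $\beta>0$ is fixed. Throughout, $V$ and $f$ are continuous, and
\begin{equation}\label{growth}
V(x)/\ln|x|\to\infty,\qquad f(x)/V(x)\to0\qquad\text{as }|x|\to\infty .
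\end{equation}
Our main example, the \emph{Gaussian case}, is $V=x^2/2$ and $f=|x|^m$ with $0<m<2$. The sign $\simeq$ always means that the ratio of the two sides tends to $1$.

The energy of the Coulomb gas is
\begin{equation}
\E[\rho]=\int V\,d\rho+\frac12D(\rho),\qquad D(\rho)=-\iint\ln|x-y|\,d\rho(x)\,d\rho(y).
\end{equation}
Let $\E_0$ be its minimum over probability measures. The empirical measure of the $x_i$ obeys a large deviation principle in the weak topology, with speed $\beta N^2$ and the good convex rate function $\E-\E_0$ (Ref.~\cite{BG}; Ref.~\cite{AGZ}, Sec.~2.6.1). Consequently $A$ obeys a large deviation principle with the same speed and the good convex rate function
\begin{equation}\label{Psi}
\Psi(A)=\min\Big\{\E[\rho]-\E_0:\ \int f\,d\rho=A\Big\}.
\end{equation}
For unbounded $f$ this follows from the contraction principle for exponentially good approximations (Ref.~\cite{DZ}, Theorem 4.2.23). Indeed, truncating $f$ at a high level changes it by at most a small multiple of $V+\text{const}$. The integral $\int V d\rho$ is bounded on sublevel sets of $\E$. The mean of $\exp[\frac12\beta N\sum_iV(x_i)]$ is a ratio of two partition functions, so it is at most $e^{CN^2}$.

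Introduce a Lagrange multiplier $\Lambda$, and set $W=V-\Lambda f$ and $\E_\Lambda[\rho]=\E[\rho]-\Lambda\int f\,d\rho$. We use two facts of potential theory (Ref.~\cite{ST}, Theorem I.1.3 and Lemma I.1.8). First, $\E_\Lambda$ has a unique minimizer $\rho_\Lambda$, which has compact support and solves the Euler--Lagrange equation on it. Second, $D\ge0$ on compactly supported signed measures of finite energy and zero mass. By uniqueness, the convex function $F(\Lambda)=\sup_A[\Lambda A-\Psi(A)]=\E_0-\E_\Lambda[\rho_\Lambda]$ is continuously differentiable, and
\begin{equation}\label{Legendre}
F'(\Lambda)=A(\Lambda)\equiv\int f\,d\rho_\Lambda,\qquad \Psi(A(\Lambda))=\E[\rho_\Lambda]-\E_0=\Lambda A(\Lambda)-F(\Lambda).
\end{equation}
Suppose that the density of $\rho_\Lambda$ is bounded below by a positive constant on an interval where $f$ is not constant. Adding a bounded zero-mass perturbation of size proportional to $\delta$ on that interval gives
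\begin{equation}\label{strong}
F(\Lambda+\delta)\ge F(\Lambda)+A(\Lambda)\delta+C\delta^2\qquad\text{for small }|\delta|,\text{ with }C>0 .
\end{equation}

The following identity will be used repeatedly. Let $\sigma$ be a compactly supported, possibly \emph{signed}, density of unit mass, integrable to some power larger than $1$. Suppose that, for some constant $\mu$,
\begin{equation}\label{U}
U(x)=W(x)-\int\ln|x-y|\,\sigma(y)\,dy-\mu
\end{equation}
vanishes on the support of $\sigma$. Expanding the quadratic functional, we get, for every compactly supported probability measure $\rho$ of finite energy,
\begin{equation}\label{excess}
\E_\Lambda[\rho]-\E_\Lambda[\sigma]=\int U\,d\rho+\frac12D(\rho-\sigma).
\end{equation}
In particular, if $\sigma\ge0$ and $U\ge0$ everywhere, then $\sigma=\rho_\Lambda$.

The Gaussian case was studied by Valov, Meerson and Sasorov \cite{VMS}. Write
\begin{equation}
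\alpha=\frac m2,\qquad g_\nu=\frac{\Gamma(\nu+\frac12)}{\sqrt\pi\,\Gamma(\nu+1)} .
\end{equation}
For a spectrum filling one interval, $x^2\le B$, they found
\begin{equation}\label{gapless}
\Lambda=\frac{B-2}{2mg_\alpha B^\alpha},\qquad
A_1=g_\alpha B^\alpha\,\frac{(2-m)B+2(m+2)}{4(m+2)},\qquad
\Psi_1=\frac{(B-2)[(2-m)B+6m-4]}{32m}-\frac14\ln\frac B2 .
\end{equation}
As $B$ runs over $(0,\infty)$, these formulas define an analytic function $\Psi_1(A)$ for all $A>0$. The corresponding density is nonnegative only up to
\begin{equation}\label{Bcr}
B_{\crit}=2\quad(0<m\le1),\qquad B_{\crit}=\frac{2m}{2-m}\quad(1<m<2).
\end{equation}
Let $\Lambda_{\crit}$ and $A_{\crit}$ be the values at $B_{\crit}$, and put $\eps=A-A_{\crit}$ and $\delta\Lambda=\Lambda-\Lambda_{\crit}$.

Beyond $A_{\crit}$, Ref.~\cite{VMS} gives the large-$A$ asymptotic of $\Psi$ and, for $m=1$, the optimal density, from which $\Psi$ was evaluated numerically. Its central prediction, based on an argument its authors describe as non-rigorous, is that $\Psi-\Psi_1$ is proportional to $\eps^{1+1/|m-1|}$, with an essential singularity at $m=1$. They also suggest that the order depends only on the type of singularity of the density.

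Our first result solves the split phase. Define
\begin{equation}\label{M}
M_\nu(q)=\frac1\pi\int_0^\pi(\cos^2t+q\sin^2t)^\nu dt={}_2F_1\left(-\nu,\tfrac12;1;1-q\right).
\end{equation}

\begin{theorem}\label{T1}
In the Gaussian case, $\Psi=\Psi_1$ for $0<A\le A_{\crit}$. For $0<q<1$ put
\begin{equation}\label{param}
B=\left[\frac{1+q}2-\frac{M_\alpha(q)}{M_{\alpha-1}(q)}\right]^{-1},\qquad b=qB,\qquad
\Lambda=\frac{B^{1-\alpha}}{mM_{\alpha-1}(q)},\qquad c=\frac{B+b}2,\qquad h=\frac{B-b}2 .
\end{equation}
Then $\Psi$ is analytic on $(A_{\crit},\infty)$, where it is given by
\begin{equation}\label{APsi}
A=\frac{(2-m)(h^2-1)+2m(c-1)}{2m(m+2)\Lambda},\qquad
\Psi=\frac{(2-m)(h^2-1)}{8m}+\frac{(m-1)(c-1)}{2m}-\frac14\ln h .
\end{equation}
The map $q\mapsto A$ is an increasing bijection onto $(A_{\crit},\infty)$. The optimal density has support $b\le x^2\le B$, and
\begin{equation}\label{second}
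\Psi'(A)=\Lambda,\qquad \frac1{\Psi''(A)}=\frac{dA}{d\Lambda}=\frac{(h-1)^2-2b}{2m\Lambda^2}.
\end{equation}
\end{theorem}

The second result gives the order of the transition. It differs from the predicted order for every $m\ne1$.

\begin{theorem}\label{T2}
In the Gaussian case with $m\ne1$, we have $\Psi-\Psi_1\simeq K_m\eps^p$ as $\eps\downarrow0$, where
\begin{align}
p&=\frac2{1-m},& K_m&=\frac{(1-m)^2}{2m(1+m)}\left(\frac{2^{1/2-m}g_{-\alpha}}{g_\alpha^2}\right)^{\frac2{1-m}} &&(0<m<1),\label{pless}\\
p&=\frac{2m}{m-1},& K_m&=\frac1{m(m+1)g_\alpha^2B_{\crit}^m}\left(\frac{2m}{(m-1)^2|g_{-\alpha}|B_{\crit}^{1+\alpha}}\right)^{\frac2{m-1}} &&(1<m<2).\label{pmore}
\end{align}
The function $\Psi$ is $k$ times continuously differentiable near $A_{\crit}$ exactly when $k<p$. For $m=1$, $\Psi$ is infinitely differentiable, and
\begin{equation}\label{pone}
\Psi-\Psi_1\simeq\pi^2e^{-4}\,\eps^2\exp\left(-\frac{4\sqrt2}{\pi\eps}\right).
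\end{equation}
\end{theorem}

The third result, Theorem~\ref{T3} in Sec.~\ref{universal}, concerns real-analytic $V$ and $f=|x|^m+{}$(an analytic function). At any splitting point obeying the non-degeneracy conditions (R) and (S) stated there, the singular part of $\Psi$ has the same form as in Theorem~\ref{T2}. Its amplitude is given by one formula for all $0<m<2$. This proves the universality suggested in Ref.~\cite{VMS} with respect to the potential and the statistic, within this class.

Several other works are related. Le Doussal and Schehr \cite{LDS} extended the gapless branch to Riesz gases, but did not treat the splitting. In the variable $x^2$ our problem becomes a half-line gas in a linear-plus-power potential. Such a gas, with different constraints, governs the R\'enyi entropies of random states \cite{NMV,Facchi}, and we solve it by the same classical resolvent method. Infinite-order transitions tied to a logarithmic singularity of the density were found for truncated linear statistics, and argued to be universal, in Refs.~\cite{GMT,Grabsch}. Orders above three also occur in unitary matrix models \cite{NPS}, while for hard walls the universality of the third order is proved in Ref.~\cite{CFLV}. We do not treat the evaporation regime $m>2$; for even integer $m$ it is covered by Augeri's theorem \cite{Augeri}.

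Section~\ref{gauss} proves Theorems~\ref{T1} and~\ref{T2}. Section~\ref{universal} and the Appendix prove Theorem~\ref{T3} by an independent method. Section~\ref{discussion} compares the results with Ref.~\cite{VMS}.

\section{Rate function in the Gaussian case}
\label{gauss}

\subsection{No spectral gap}
\label{nogap}

We first verify that the solution of Ref.~\cite{VMS} is the minimizer for $B\le B_{\crit}$. We write it as a superposition of arcsine laws $\omega_t$ on $[-t,t]$, as in Ref.~\cite{BR}. Let
\begin{equation}\label{n}
n(t)=\int xW'(x)\,d\omega_t(x)=\frac{t^2}2-m\Lambda g_\alpha t^m .
\end{equation}
Since $tn'=mn+(1-\alpha)t^2$, the function $n$ increases wherever it is positive. So $n(\sqrt B)=1$ has a unique solution for each real $\Lambda$, and this is the first relation in (\ref{gapless}). Put
\begin{equation}\label{sigma1}
\sigma(x)=\int_0^{\sqrt B}n'(t)\,\omega_t(x)\,dt=\frac{\sqrt{B-x^2}}\pi\int_0^1\frac{n'(t)}t\bigg|_{t^2=x^2+(B-x^2)v^2}dv .
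\end{equation}
The derivative of $\int\ln|x-y|\,d\omega_t(y)$ is $0$ for $|x|<t$ and $(x^2-t^2)^{-1/2}$ for $x>t$. A beta integral gives $\int_0^xn'(t)(x^2-t^2)^{-1/2}dt=W'(x)$. Hence $U'=0$ on the support, and
\[
U'(x)=\int_{\sqrt B}^x\frac{n'(t)\,dt}{\sqrt{x^2-t^2}}>0\qquad\text{for }x>\sqrt B .
\]

For $\Lambda\le0$, clearly $\sigma\ge0$. For $\Lambda>0$ and $m>1$, the last integral in (\ref{sigma1}) increases with $|x|$. At $x=0$ it equals $1-m(B-2)/[2(m-1)B]$, which is nonnegative exactly when $B\le B_{\crit}$. By (\ref{excess}), $\sigma=\rho_\Lambda$ for all $\Lambda\le\Lambda_{\crit}$.

Evaluating $A_1=g_\alpha\int_0^{\sqrt B}t^mn'(t)\,dt$ and integrating $d\Psi_1=\Lambda\,dA_1$ from $B=2$ gives the rest of (\ref{gapless}). For all $B>0$, differentiation of (\ref{gapless}) gives
\begin{equation}\label{chi1}
\frac{dA_1}{d\Lambda}=\frac m2g_\alpha^2B^m=\frac{(B/2-1)^2}{2m\Lambda^2}.
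\end{equation}
We denote the value of this derivative at $\Lambda_{\crit}$ by $\chi$.

\subsection{Spectral gap}
\label{gap}

\subsubsection{Optimal density}

Let $s=x^2$ and $w(s)=1-m\Lambda s^{\alpha-1}$, so that $W'(x)=xw(x^2)$. For $\Lambda>0$ the function $w$ is strictly increasing. Denote by $\langle\cdot\rangle$ the average over the arcsine law of $[b,B]$. Then $\langle s\rangle=c$, $\langle s^2\rangle=c^2+h^2/2$ and $\langle s^\nu\rangle=B^\nu M_\nu(q)$. Equations (\ref{param}) are equivalent to
\begin{equation}\label{ends}
\langle w\rangle=0,\qquad\langle sw\rangle=1,\qquad\text{that is,}\qquad m\Lambda\langle s^{\alpha-1}\rangle=1,\qquad m\Lambda\langle s^\alpha\rangle=c-1 .
\end{equation}
The bracket in (\ref{param}) is positive, because $s$ and $s^{\alpha-1}$ are negatively correlated. So $B$ and $\Lambda$ are positive analytic functions of $q\in(0,1)$.

Let $r(z)=\sqrt{(z-b)(z-B)}$, with the cut on $[b,B]$ and $r\simeq z$ at infinity. Since $\langle(z-s)^{-1}\rangle=1/r(z)$,
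\begin{equation}\label{G}
G(z)\equiv r(z)\left\langle\frac{w(s)}{z-s}\right\rangle=w(z)-r(z)H(z),\qquad H(z)=\left\langle\frac{w(z)-w(s)}{z-s}\right\rangle ,
\end{equation}
and $H>0$ on $(0,\infty)$. The function $G$ is bounded and analytic off $[b,B]$. By (\ref{ends}),
\begin{equation}\label{Ginf}
G(z)=\frac1z+\frac{\langle s^2w\rangle-c}{z^2}+O(z^{-3}).
\end{equation}
Thus $G$ is the Stieltjes transform of the probability density $|r|H/\pi$ on $[b,B]$. The corresponding even density of $x$ is
\begin{equation}\label{rho2}
\rho(x)=\frac{|x|}\pi\sqrt{(x^2-b)(B-x^2)}\;H(x^2),\qquad b\le x^2\le B,
\end{equation}
with Stieltjes transform $zG(z^2)$. Hence $U'(x)=xH(x^2)\operatorname{Re}r(x^2)$. For $x>0$ this is negative in the gap, zero on the support, and positive beyond it. So $U\ge0$, and $\rho=\rho_\Lambda$ by (\ref{excess}).

Uniqueness of the minimizer shows that $q\mapsto\Lambda$ is injective, and hence monotone. As $q\to1$, all of $b$, $B$ and $\Lambda$ tend to infinity. For $q\to0$ and $m\ne1$ we use the hypergeometric connection formula
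\begin{equation}\label{conn}
M_\nu(q)=g_\nu\,{}_2F_1\left(-\nu,\tfrac12;\tfrac12-\nu;q\right)+g_{-\nu-1}\,q^{\nu+1/2}\,{}_2F_1\left(1+\nu,\tfrac12;\tfrac32+\nu;q\right).
\end{equation}
For $m=1$ we use the expansion of the complete elliptic integral,
\begin{equation}\label{K}
\pi M_{-1/2}(q)=\ln(16/q)+O(q\ln q).
\end{equation}
We find $M_\alpha\to g_\alpha$. Also $M_{\alpha-1}\to\infty$ for $m\le1$, while $M_{\alpha-1}\to g_{\alpha-1}=mg_\alpha/(m-1)$ for $m>1$. In all cases $B\to B_{\crit}$ and $\Lambda\to\Lambda_{\crit}$. Therefore (\ref{rho2}) gives the minimizer for every $\Lambda>\Lambda_{\crit}$.

\subsubsection{Rate function}

Integrating the derivative of $s^\alpha\sqrt{(s-b)(B-s)}$ over $[b,B]$ gives
\[
(\alpha+1)\langle s^{\alpha+1}\rangle=(2\alpha+1)c\langle s^\alpha\rangle-\alpha(c^2-h^2)\langle s^{\alpha-1}\rangle .
\]
With (\ref{ends}) and (\ref{Ginf}), this yields the second moment
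\begin{equation}\label{I2}
I_2=\int x^2\rho\,dx=\langle s^2w\rangle-c=\frac{(1-\alpha)h^2+2\alpha c}{2(1+\alpha)} .
\end{equation}
Stationarity of $\E_\Lambda$ under dilations gives $m\Lambda A=I_2-1/2$, which is the formula for $A$ in (\ref{APsi}).

Next average the equation $U(\sqrt s)=0$ over the arcsine law, using $\langle\ln|s-s'|\rangle=\ln(h/2)$ for $s'\in[b,B]$. This gives
\[
\mu=\frac c2-\frac{c-1}m-\frac12\ln\frac h2 .
\]
Integrating $U=0$ against $\rho$ gives $\E[\rho]=(I_2+2\Lambda A+2\mu)/4$. Subtracting the energy of the semicircle, $\E_0=(3+\ln4)/8$, we obtain the formula for $\Psi$ in (\ref{APsi}).

\subsubsection{Motion of the edges}

Regard $\Phi_1=\langle(s-b)w\rangle$ and $\Phi_2=\langle(s-B)w\rangle$ as functions of independent variables $b$, $B$ and $\Lambda$. From
\begin{equation}\label{Phi}
\Phi_1=\frac1\pi\int_b^B\sqrt{\frac{s-b}{B-s}}\;w(s)\,ds
\end{equation}
and its analogue for $\Phi_2$, we get $\partial_b\Phi_1=\partial_B\Phi_2=-\langle w\rangle/2$. On the solution these derivatives vanish, and $\Phi_1=\Phi_2=1$.

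Both $\Phi_1-h$ and $\Phi_2+h$ are proportional to $\Lambda$ and homogeneous of degree $\alpha$ in $(b,B)$. By Euler's relation, on the solution, $B\partial_B\Phi_1=h-\alpha(h-1)$ and $b\,\partial_b\Phi_2=-h+\alpha(h+1)$. Hence
\begin{equation}\label{ODE}
[(1-\alpha)h+\alpha]\,dB=(h-1)B\,\frac{d\Lambda}\Lambda,\qquad
[(1-\alpha)h-\alpha]\,db=(h+1)b\,\frac{d\Lambda}\Lambda .
\end{equation}
If $d\Lambda/dq$ vanished somewhere, so would $dB/dq$, and then (\ref{param}) would give $M'_{\alpha-1}(q)=0$. This contradicts (\ref{M}). So $q$, $A$ and $\Psi$ are analytic in $\Lambda>\Lambda_{\crit}$.

Subtracting the two equations (\ref{ODE}) gives $\Lambda\,dI_2/d\Lambda=(h^2-c)/(1+\alpha)$. With $m\Lambda A=I_2-1/2$ this becomes
\[
2m\Lambda^2\frac{dA}{d\Lambda}=h^2-2c+1=(h-1)^2-2b .
\]
This derivative is positive by (\ref{strong}). Moreover $A(\Lambda)$ is continuous at $\Lambda_{\crit}$, and $A\ge b^\alpha\to\infty$ as $q\to1$. Together with (\ref{Legendre}), this proves Theorem~\ref{T1}.

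\subsection{Order of the splitting transition}
\label{order}

\subsubsection{General}

Let $\Lambda\downarrow\Lambda_{\crit}$. We compare the true solution with the continued gapless solution (\ref{gapless}) at the same $\Lambda$. Call the parameters of the latter $B_1=2h_1$ and $A_1$.

At $b=0$ the function (\ref{Phi}) equals $n(\sqrt B)$. At the true value of $b$ it equals $1=n(\sqrt{B_1})$. Integrating $\partial_b\Phi_1=-\langle w\rangle/2$ between these values, we get
\[
n(\sqrt B)-n(\sqrt{B_1})=\frac12\int_0^b\left[1-\frac{M_{\alpha-1}(b'/B)}{M_{\alpha-1}(q)}\right]db' .
\]
By (\ref{conn}) and (\ref{K}), the right side is $O(b)$, and it is $o(b)$ if $m>1$. Since $n'(\sqrt{B_{\crit}})>0$,
\begin{equation}\label{BB1}
B-B_1=O(b)\quad(m\le1),\qquad B-B_1=o(b)\quad(m>1).
\end{equation}
Now subtract (\ref{second}) from (\ref{chi1}). Note that $h_1-h=(b+B_1-B)/2$, and that $h_1+h-2\to B_{\crit}-2$, which is zero for $m\le1$. We obtain
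\begin{equation}\label{diff}
\frac{d(A_1-A)}{d\Lambda}=\frac{(h_1-h)(h_1+h-2)+2b}{2m\Lambda^2}\simeq\frac{(B_{\crit}+2)\,b}{4m\Lambda^2}.
\end{equation}
The asymptotics of $b(\Lambda)$ below show that this tends to zero, so $dA/d\Lambda\to\chi$ and $\eps\simeq\chi\,\delta\Lambda$.

Put $\Delta=\Psi-\Psi_1$. Then $\Delta'(A)=\Psi_1'(A_1)-\Psi_1'(A)\simeq(A_1-A)/\chi$, so $d\Delta/d\Lambda\simeq A_1-A$. Integrating (\ref{diff}) twice gives
\begin{equation}\label{master}
\Delta\simeq\frac{B_{\crit}+2}{4m}\int_{\Lambda_{\crit}}^\Lambda(\Lambda-\Lambda')\,\frac{b(\Lambda')}{\Lambda'^2}\,d\Lambda' .
\end{equation}
It remains to find $b(\Lambda)$ from
\begin{equation}\label{gapeq}
m\Lambda B^{\alpha-1}M_{\alpha-1}(q)=1 .
\end{equation}

\subsubsection{$0<m<1$}

Here $M_{\alpha-1}\simeq g_{-\alpha}q^{\alpha-1/2}$ and $B\to2$, so
\[
b\simeq\left(\frac{mg_{-\alpha}\Lambda}{\sqrt2}\right)^p,\qquad p=\frac2{1-m}>2 .
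\]
Equation (\ref{master}) gives $\Delta\simeq b/[mp(p-1)]$. Substituting $\Lambda\simeq\eps/\chi$, with $\chi=2^{m-1}mg_\alpha^2$, yields (\ref{pless}).

\subsubsection{$1<m<2$}

Now $M_{\alpha-1}=g_{\alpha-1}-|g_{-\alpha}|q^{(m-1)/2}+O(q)$. By (\ref{BB1}) we may replace $B$ by $B_1$ in (\ref{gapeq}), with an error $O(q)$. From (\ref{gapless}),
\[
m\Lambda B_1^{\alpha-1}g_{\alpha-1}=\frac m{m-1}\left(\frac12-\frac1{B_1}\right),
\]
which equals $1$ at $B_{\crit}$. Therefore
\[
q^{(m-1)/2}\simeq\frac{m^2g_\alpha\,(B_1-B_{\crit})}{(m-1)^2|g_{-\alpha}|B_{\crit}^2}\simeq\frac{2m\,\eps}{(m-1)^2|g_{-\alpha}|B_{\crit}^{1+\alpha}},
\]
where we used $dA_1/dB=\alpha g_\alpha B_{\crit}^{\alpha-1}$ at the critical point. So $b$ is asymptotically proportional to $\delta\Lambda^{p-2}$, with $p=2m/(m-1)$. Equations (\ref{master}) and (\ref{chi1}) give
\[
\Delta\simeq\frac{(B_{\crit}+2)\,b\,\delta\Lambda^2}{4m\Lambda_{\crit}^2\,p(p-1)}\simeq\frac{q\,\eps^2}{2(m+1)\chi},
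\]
which is (\ref{pmore}).

\subsubsection{$m=1$}

Equations (\ref{K}) and (\ref{gapeq}) give $q\simeq16\exp(-\pi\sqrt B/\Lambda)$. Thus $b$ is exponentially small, and (\ref{BB1}) lets us replace $B$ by $B_1$ in the exponent. Consequently $b\simeq\text{const}\cdot e^{-\pi\sqrt2/\Lambda}$, and (\ref{master}) gives $\Delta\simeq b\Lambda^2/(2\pi^2)$.

By (\ref{diff}), $A-A_1$ is exponentially small too. With $y=B_1-2$, Eq.~(\ref{gapless}) gives
\[
\frac{\pi\sqrt{B_1}}\Lambda=4+\frac8y,\qquad \eps=\frac{y}{\sqrt2\,\pi}+O(y^3),\qquad\Lambda\simeq\frac{\pi^2\eps}4 .
\]
Hence $b\simeq32e^{-4}\exp[-4\sqrt2/(\pi\eps)]$, and (\ref{pone}) follows.

\subsubsection{Differentiability}

Let $m\ne1$. Put $\xi=q^{|m-1|/2}$ and $\tau=2/|m-1|-2>0$, so that $q/\xi=\xi^{1+\tau}$. By (\ref{param}), (\ref{APsi}) and (\ref{conn}), both $\Lambda$ and $A$ are convergent power series in $\xi$ and $q/\xi$. For $m>1$ this is immediate. For $m<1$, the functions $\xi M_\alpha$, $\xi M_{\alpha-1}$, $B$ and $\xi/\Lambda$ are analytic in $(\xi,q)$, and the numerator of $A$ vanishes at $\xi=q=0$.

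We showed above that $\eps/\xi$ has a positive limit. So $\eps=\xi\,u(\xi,\xi^\tau)$, with $u$ analytic and $u(0,0)>0$. The analytic map $(\xi,\zeta)\mapsto(\xi u,\zeta u^\tau)$ is invertible near the origin and sends $(\xi,\xi^\tau)$ to $(\eps,\eps^\tau)$. Hence $\Delta'=\Lambda-\Psi_1'$ is a convergent power series in $\eps$ and $\eps^\tau$, which can be differentiated term by term. Its leading term is $pK_m\eps^{p-1}$. Therefore $\Delta^{(k)}\to0$ for $k<p$. For the least integer $k\ge p$, $\Delta^{(k)}$ has a nonzero or infinite limit.

Let $m=1$. Then $(h-1)/\Lambda$ and $dA/d\Lambda$ have positive limits. Repeated differentiation of (\ref{second}), using (\ref{ODE}), shows that each derivative of $\Delta$ is bounded by a power of $1/\eps$. In the supremum norm on $[\eps/2,\eps]$ we have the standard interpolation inequality
\[
\|\Delta^{(k)}\|\le C_k\left(\eps^{-k}\|\Delta\|+\|\Delta\|^{1/2}\|\Delta^{(2k)}\|^{1/2}\right).
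\]
By (\ref{pone}), every derivative of $\Delta$ tends to zero. This completes the proof of Theorem~\ref{T2}.

\section{Universality of the splitting transition}
\label{universal}

\subsection{Assumptions and result}

Let $V$ and $f_0$ be real analytic on the real line. Let $f=|x|^m+f_0$ with $0<m<2$, and assume (\ref{growth}). Put $\gamma=m-1$ and
\begin{equation}\label{defs}
Q(x)=\frac{|x|^\gamma-1}\gamma,\qquad
\kappa=\frac{m\Lambda}\pi\,\gamma\cot\frac{\pi\gamma}2,\qquad
\theta=\left[\frac{\sqrt\pi\,\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)}\right]^{1/\gamma}.
\end{equation}
At $m=1$ these stand for their limits $Q=\ln|x|$, $\kappa=2\Lambda/\pi^2$ and $\theta=2$. Note that $\kappa$ has the sign of $\Lambda$. We consider a value $\Lambda_{\crit}$ whose minimizer $\rho_{\crit}$ is regular away from the origin:
\begin{itemize}
\item[(R)] The support $J$ of $\rho_{\crit}$ is a finite union of disjoint closed intervals, with $0$ in its interior. The density is continuous, is positive in the interior of $J$ except possibly at $0$, and vanishes exactly as a square root at each edge. Outside $J$, $U>0$.
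\end{itemize}
The solution with no gap at the origin can then be continued, as a signed density, to both sides of $\Lambda_{\crit}$. The following lemma is proved in the Appendix.

\begin{lemma}\label{L}
Assume (R). For $\Lambda$ near $\Lambda_{\crit}$ there are signed densities $\sigma_\Lambda$ of unit mass, with $\sigma_{\Lambda_{\crit}}=\rho_{\crit}$. They are bounded away from the origin and live on unions of intervals $J_\Lambda$ whose edges are analytic in $\Lambda$. Moreover:
\begin{itemize}
\item[(i)] $U=0$ on $J_\Lambda$, and $U\ge0$ elsewhere.
\item[(ii)] For each $x_0>0$, $\sigma_\Lambda\ge0$ on $|x|\ge x_0$ once $\Lambda$ is close enough to $\Lambda_{\crit}$.
\item[(iii)] Near the origin, $\sigma_\Lambda(x)=R(x,\Lambda)+\kappa Q(x)$, with $R$ jointly analytic.
\item[(iv)] $F_1(\Lambda)=\E_0-\E_\Lambda[\sigma_\Lambda]$ is analytic.
\end{itemize}
\end{lemma}

The second assumption says that $\sigma_\Lambda$ loses positivity in a non-degenerate way:
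\begin{itemize}
\item[(S)] Either $m\le1$, $\Lambda_{\crit}=0$ and $\rho_{\crit}(0)>0$; or $m>1$, $\Lambda_{\crit}>0$, $\rho_{\crit}(0)=0$ and $\partial_\Lambda\sigma_\Lambda(0)<0$ at $\Lambda_{\crit}$.
\end{itemize}
For small $\delta\Lambda>0$, define $\ell>0$ by
\begin{equation}\label{ell}
R(0,\Lambda)+\kappa Q(\ell)=0 .
\end{equation}
To leading order, $\sigma_\Lambda$ is negative on $(-\ell,\ell)$. As before, $A_{\crit}=A(\Lambda_{\crit})$ and $\eps=A-A_{\crit}$.

\begin{theorem}\label{T3}
Assume (R) and (S). There is a function $\Psi_1$, analytic near $A_{\crit}$ and with $\chi^{-1}\equiv\Psi_1''(A_{\crit})>0$, such that $\Psi=\Psi_1$ for $A$ slightly below $A_{\crit}$. As $\eps\downarrow0$,
\begin{equation}\label{univ}
\Psi(A)-\Psi_1(A)\simeq\frac{\pi^2\theta^2}{4m(m+1)}\,\kappa^2\ell^{2m},
\end{equation}
where $\kappa$ and $\ell$ are evaluated at $\Lambda=\Psi_1'(A)$. In particular, for some constant $K>0$,
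\begin{equation}\label{univ2}
\Psi-\Psi_1\simeq\begin{cases}
K\eps^{2/(1-m)},&0<m<1,\\
K\eps^2\exp\left[-\pi^2\rho_{\crit}(0)\chi/\eps\right],&m=1,\\
K\eps^{2m/(m-1)},&1<m<2.
\end{cases}
\end{equation}
\end{theorem}

For $m\le1$ the assumptions say only that the unconditioned spectrum is regular and that the cusp lies in its bulk.

For every $0<m<2$, they hold at some $\Lambda_{\crit}$ when $f=|x|^m$ and $V$ is any nonconstant even polynomial with nonnegative coefficients. To see this, repeat Sec.~\ref{nogap} with $t^2/2$ in (\ref{n}) replaced by $\int xV'd\omega_t=\sum_{k\ge1}n_kt^{2k}$, where $n_k\ge0$. For $m\le1$ take $\Lambda_{\crit}=0$. For $m>1$, Eq.~(\ref{sigma1}) gives
\[
\pi\sqrt B\,\sigma(0)=\frac m{m-1}-\sum_kn_kB^k\left(\frac m{m-1}-\frac{2k}{2k-1}\right).
\]
The right side has negative derivative and exactly one positive zero. At that zero $\Lambda>0$ and $dB/d\Lambda>0$. The function $n'(t)/t$ is then strictly increasing, so (\ref{sigma1}) is positive for $0<x^2<B$ and has square-root edges.

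\subsection{The local problem}

Near the origin, $\sigma_\Lambda$ is close to a rescaled copy of $Q$. We therefore first find the cheapest way of making $Q$ nonnegative. For $t>0$ let
\[
\eta_t(y)=1-\frac{|y|}{\sqrt{y^2-t^2}}\,\mathbf 1_{|y|>t}.
\]
This density has zero mass, and its $L^1$ norm is proportional to $t$. Its Stieltjes transform in the upper half-plane is $-i\pi(1-z/\sqrt{z^2-t^2})$. Hence its potential is
\[
-\int\ln|y-y'|\,\eta_t(y')\,dy'=\pi\sqrt{(t^2-y^2)_+}\,,
\]
and the mutual energy of $\eta_t$ and $\eta_{t'}$ is $\frac12\pi^2\min(t,t')^2$.

Define $\eta=\theta^{-\gamma}\int_0^\theta t^{\gamma-1}\eta_t\,dt$. It has zero mass and is $O(y^{-2})$ at infinity. Its potential $\varphi$ is bounded, nonnegative and supported on $[-\theta,\theta]$. Integrating the mutual energies gives
\begin{equation}\label{Deta}
\frac12D(\eta)=\frac{\pi^2\theta^2}{4m(m+1)} .
\end{equation}
By a beta integral, the value of $\theta$ in (\ref{defs}) satisfies $\int_0^1u^{\gamma-1}[(1-u^2)^{-1/2}-1]\,du=Q(\theta)$. It follows that
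\[
Q(y)=\theta^{-\gamma}\int_0^\infty t^{\gamma-1}\left[\frac{|y|}{\sqrt{y^2-t^2}}\mathbf 1_{t<|y|}-\mathbf 1_{t<\theta}\right]dt .
\]
Adding $\eta$ removes the part $t<\theta$ of this integral. Therefore
\begin{equation}\label{obst}
Q+\eta=0\quad\text{for }|y|<\theta,\qquad Q+\eta=\theta^{-\gamma}\int_\theta^{|y|}\frac{|y|\,t^{\gamma-1}dt}{\sqrt{y^2-t^2}}>0\quad\text{for }|y|>\theta .
\end{equation}

We also need compactly supported versions of $\eta$. For $L>\max(2,2\theta)$ and $\delta\ge0$, put
\[
\eta^{L,\delta}=(\eta+\delta)\mathbf 1_{|y|<L}-(v_L+\delta)\mathbf 1_{L\le|y|<2L},\qquad v_L=\frac1{2L}\int_{-L}^L\eta\,dy=O(L^{-2}).
\]
These have zero mass. The difference $\eta-\eta^{L,0}$ has zero mass, vanishes for $|y|<L$, and is bounded by $C/y^2$. Rescaling $y$ by $L$ shows that its energy is $O(L^{-2})$ and that its potential is $O(L^{-1})$ on bounded sets. Hence $D(\eta^{L,\delta})\to D(\eta)$ when first $\delta\to0$ and then $L\to\infty$. The same approximation extends the inequality $D\ge0$ to measures that contain a rescaled copy of $\eta$.

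\subsection{The cost of the gap}

We now prove Theorem~\ref{T3}. By Lemma~\ref{L}(iii), on a small fixed interval $|x|\le x_0<1$,
\begin{equation}\label{lowsig}
|\sigma_\Lambda(x)-R(0,\Lambda)-\kappa Q(x)|\le C|x| .
\end{equation}

First let $\delta\Lambda\le0$ be small. If $m\le1$, then $\kappa Q\ge0$ and $R>0$ on this interval. If $m>1$, then $\sigma_\Lambda(x)\ge\sigma_\Lambda(0)+\kappa|x|^\gamma/\gamma-C|x|\ge0$ there, because $\gamma<1$. With parts (i) and (ii) of the lemma, we get $\sigma_\Lambda=\rho_\Lambda$ and $F=F_1$. By (\ref{strong}), $\chi=F_1''(\Lambda_{\crit})>0$. So $F_1$ has an analytic local Legendre transform $\Psi_1$, and $\Psi=\Psi_1$ just below $A_{\crit}$.

Now let $\delta\Lambda\downarrow0$. Equation (\ref{ell}) gives
\begin{equation}\label{ellas}
\kappa\ell^\gamma\to(1-m)\rho_{\crit}(0)\quad(m<1),\qquad
\ell\simeq\text{const}\cdot e^{-\pi^2\rho_{\crit}(0)/(2\Lambda)}\quad(m=1),\qquad
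\kappa\ell^\gamma=-\gamma\sigma_\Lambda(0)\quad(m>1).
\end{equation}
In all cases $\ell\to0$ and $\ell=o(\kappa\ell^\gamma)$. Since $Q(\ell y)-Q(\ell)=\ell^\gamma Q(y)$, Eq.~(\ref{lowsig}) gives
\begin{equation}\label{blow}
\sigma_\Lambda(\ell y)=\kappa\ell^\gamma\,[Q(y)+o(1)],\qquad\text{uniformly for bounded }y .
\end{equation}

Furthermore, $\sigma_\Lambda\ge0$ for $|x|\ge2\ell$. Indeed, the lower bound $R(0,\Lambda)+\kappa Q(x)-C|x|$ is concave in $|x|$. At $|x|=2\ell$ it equals $\kappa\ell^\gamma Q(2)-2C\ell>0$. At $|x|=x_0$ its limit is $\rho_{\crit}(0)-Cx_0$ for $m\le1$, and $\kappa x_0^\gamma/\gamma-Cx_0$ for $m>1$. Both are positive if $x_0$ is small. The region $|x|\ge x_0$ is covered by Lemma~\ref{L}(ii).

By (\ref{excess}),
\begin{equation}\label{DF}
\Delta F(\Lambda)\equiv F_1(\Lambda)-F(\Lambda)=\min_\rho\left[\int U\,d\rho+\frac12D(\rho-\sigma_\Lambda)\right].
\end{equation}
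For a zero-mass density $\zeta$, write $\tilde\zeta(x)=\kappa\ell^\gamma\zeta(x/\ell)$. Then $D(\tilde\zeta)=\kappa^2\ell^{2m}D(\zeta)$.

\emph{Lower bound.} The potential of $\tilde\eta$ is $\kappa\ell^m\varphi(x/\ell)$. Use $U\ge0$, then $D(\rho_\Lambda-\sigma_\Lambda-\tilde\eta)\ge0$, and then $\varphi\ge0$ and (\ref{blow}):
\[
\Delta F\ge\kappa\ell^m\int\varphi(x/\ell)\,d(\rho_\Lambda-\sigma_\Lambda)-\frac12D(\tilde\eta)
\ge\kappa^2\ell^{2m}\left[-\int\varphi Q\,dy-\frac12D(\eta)+o(1)\right].
\]
By (\ref{obst}), $Q=-\eta$ on the support of $\varphi$, so $-\int\varphi Q\,dy=D(\eta)$. The bracket thus tends to $D(\eta)/2$.

\emph{Upper bound.} Fix $L$ large and $\delta>0$ small, with $v_L+\delta<Q(2)$. Take $\rho=\sigma_\Lambda+\tilde\eta^{L,\delta}$. It has unit mass, and for small $\delta\Lambda$ it is nonnegative. For $|x|<L\ell$ this follows from (\ref{obst}) and (\ref{blow}). For $L\ell\le|x|<2L\ell$ it follows from (\ref{blow}) and $Q\ge Q(2)$. Elsewhere $\rho=\sigma_\Lambda\ge0$. Since $\rho$ lives on $J_\Lambda$, where $U=0$, Eq.~(\ref{DF}) gives
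\[
\Delta F\le\tfrac12\kappa^2\ell^{2m}D(\eta^{L,\delta}).
\]
Letting $\delta\Lambda\to0$, then $\delta\to0$, and then $L\to\infty$, we conclude that
\begin{equation}\label{DFas}
\Delta F(\Lambda)\simeq\tfrac12D(\eta)\,\kappa^2\ell^{2m}.
\end{equation}
By (\ref{ellas}) and (S), for $m\ne1$ this is asymptotic to a positive multiple of $\delta\Lambda^p$, with $p>2$ as in Theorem~\ref{T2}. For $m=1$ it is asymptotic to a positive multiple of $\Lambda^2e^{-\pi^2\rho_{\crit}(0)/\Lambda}$.

\emph{Return to $A$.} For small $\eps>0$, choose $\Lambda$ and $\Lambda_1$ with $F'(\Lambda)=F_1'(\Lambda_1)=A$. By convexity and (\ref{strong}), both tend to $\Lambda_{\crit}$ from above. We have $\Psi(A)=\Lambda A-F(\Lambda)\ge\Lambda_1A-F(\Lambda_1)$ and $\Psi_1(A)=\Lambda_1A-F_1(\Lambda_1)$. Since $F_1''\ge\chi/2$ near $\Lambda_{\crit}$,
\[
0\le\Delta F(\Lambda_1)\le\Psi(A)-\Psi_1(A)\le\Delta F(\Lambda)-\frac\chi4(\Lambda-\Lambda_1)^2 .
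\]
Thus $|\Lambda-\Lambda_1|=O(\sqrt{\Delta F(\Lambda)})$. This is $o(\delta\Lambda)$ for $m\ne1$ and $o(\Lambda^2)$ for $m=1$. In either case $\Delta F(\Lambda)\simeq\Delta F(\Lambda_1)$, and (\ref{univ}) follows from (\ref{Deta}) and (\ref{DFas}). Finally, $\Lambda_1=\Lambda_{\crit}+\eps/\chi+\dots$ is analytic in $\eps$, which gives (\ref{univ2}). Theorem~\ref{T3} is proved.

\section{Summary and discussion}
\label{discussion}

For $0<m<2$ we have found the rate function of $N^{-1}\sum_i|x_i|^m$ in the Gaussian ensembles for all $A>0$. The splitting transition has order
\[
p=\frac{2\max(1,m)}{|m-1|},
\]
which is infinite at $m=1$. The same exponent governs every splitting point that satisfies (R) and (S).

The two derivations check each other. In the Gaussian case, inserting the expansion of (\ref{sigma1}) at the origin into (\ref{univ}) reproduces the amplitudes (\ref{pless})--(\ref{pone}), and the half-width of the gap is $\sqrt b\simeq\theta\ell$. For example, at $m=1$ Eq.~(\ref{univ}) reads $2\Lambda^2\ell^2/\pi^2$, which is $b\Lambda^2/(2\pi^2)$ with $b=4\ell^2$.

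Equation (\ref{univ}) also explains the disagreement with Ref.~\cite{VMS}. That work correctly estimates the width $\ell$ of the region where the continued density is negative, and the mass $\kappa\ell^m$ that must be displaced. It then takes the change of the rate function to be linear in this mass. However, the continued density is a stationary point of the energy, so the linear term in (\ref{excess}) vanishes on its support. The cost is the \emph{square} of the displaced mass. Thus the order at $m=1/2$ is $4$ rather than $3$, and at $m=3/2$ it is $6$ rather than $3$.

For $m=1$ our formulas agree with the numerical solution in Ref.~\cite{VMS}. At $\sqrt q=10^{-6}$, $0.1$ and $0.5$, Theorem~\ref{T1} gives $(B,A)\approx(2.30,0.67)$, $(4.35,1.13)$ and $(15.77,2.98)$, which are the values reported there. The coefficient of $1/\eps$ in the essential singularity was fitted there as $1.89$, with a constant prefactor. Its exact value is $4\sqrt2/\pi\approx1.80$, and the prefactor is proportional to $\eps^2$.

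Two questions remain open. All our results take $N\to\infty$ first, so they do not describe the window where the gap is comparable to the eigenvalue spacing. Also, we have treated only the logarithmic interaction. For Riesz gases \cite{LDS} the energy of a rescaled perturbation carries an additional power of $\ell$, so we expect the order to depend on the interaction.

\appendix
\section{Proof of Lemma~\ref{L}}

We follow the implicit-function approach used for analytic potentials in Ref.~\cite{KM}, and treat the cusp separately.

\emph{Resolvent.} Let $a_1<\dots<a_{2k}$ be close to the edges of $J$, and let $J(a)=\bigcup_j[a_{2j-1},a_{2j}]$. Let $r(z)=\prod_j(z-a_j)^{1/2}$, cut along $J(a)$, with $r\simeq z^k$ at infinity. A subscript $+$ denotes boundary values from above. Define
\[
G(z)=\frac{r(z)}{\pi i}\int_{J(a)}\frac{W'(t)\,dt}{r_+(t)(t-z)} .
\]
By the Plemelj formulas, $\operatorname{Re}G_+=W'$ almost everywhere on $J(a)$, and there
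\begin{equation}\label{sigapp}
\sigma(x)\equiv-\frac1\pi\operatorname{Im}G_+(x)=\frac1{\pi^2}\,\text{p.v.}\!\int_{J(a)}\frac{r_+(x)}{r_+(t)}\,\frac{W'(t)}{t-x}\,dt .
\end{equation}
Fix a small $x_0>0$. Outside $[-x_0,x_0]$ the function $W'$ is analytic, so that part of the integral can be deformed to a fixed contour around the cuts. This shows that $G$ is analytic in $(a,\Lambda)$. Moving $z$ across the contour gives $G=W'-rH$, where $H$ is jointly analytic in $(z,a,\Lambda)$ near every real $z\ne0$. Thus $\sigma=r_+H/(\pi i)$ on $J(a)\setminus\{0\}$.

\emph{Edges.} We impose
\begin{equation}\label{cond}
G(z)=\frac1z+O(z^{-2}),\qquad\int_{a_{2j}}^{a_{2j+1}}(W'-G)\,dx=0\quad(1\le j<k).
\end{equation}
These are $(k+1)+(k-1)$ real equations. They are analytic in $(a,\Lambda)$, because the gap integrals are contour integrals of $rH$.

At $\Lambda_{\crit}$, with $J(a)=J$, the Stieltjes transform of $\rho_{\crit}$ divided by $r$ has jump $2W'/r_+$ across $J$ and vanishes at infinity. It is therefore the Cauchy integral $G/r$. So $\sigma=\rho_{\crit}$ and (\ref{cond}) holds. The square-root condition in (R) says that $H(a_j)\ne0$.

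The $a_j$-derivative of $r(z)/[r(t)(t-z)]$ is $-r(z)/[2r(t)(t-a_j)(z-a_j)]$. So $\partial_{a_j}G$ is a constant multiple of $r(z)/(z-a_j)$. Comparing with $G=W'-rH$ near $a_j$ fixes the constant:
\[
\partial_{a_j}G=\frac{H(a_j)}2\,\frac{r(z)}{z-a_j}.
\]
Let $(v_j)$ be a real null vector of the Jacobian of (\ref{cond}). Then $\sum_jv_j\partial_{a_j}G=P/r$, where $P$ is a real polynomial and $P(a_j)$ is a nonzero multiple of $v_j$. The condition at infinity gives $\deg P\le k-2$. The gap conditions force a zero of $P$ in each of the $k-1$ gaps. Hence $P=0$ and $v=0$.

The implicit function theorem now gives analytic edges $a_j(\Lambda)$. We let $\sigma_\Lambda$ be the density (\ref{sigapp}). The function $W'/r_+$ is integrable to a power larger than $1$, and $G$ decays at infinity. So $G$ is the Cauchy integral of its jump, that is, the Stieltjes transform of $\sigma_\Lambda$. In particular $\sigma_\Lambda$ has unit mass.

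\emph{Parts (i) and (ii).} We have $U'=W'-\operatorname{Re}G_+$. By (\ref{cond}), $U$ takes one constant value on $J_\Lambda$, and we choose $\mu$ to make it zero. By (R), at $\Lambda_{\crit}$ the function $H$ has no zeros on $J\cap\{|x|\ge x_0\}$. Its sign there is stable under small changes of $\Lambda$, which gives (ii). Since $U'=rH$ off $J_\Lambda$, it also gives $U\ge0$ in fixed neighborhoods of the edges. On compact sets away from $J$, positivity of $U$ persists by continuity. Near infinity it follows from (\ref{growth}).

\emph{Part (iii).} Let $|x|<x_0/2$. The part $|t|>x_0$ of (\ref{sigapp}) is jointly analytic in $(x,\Lambda)$. In the remaining part, replacing $r_+(x)/r_+(t)$ by $1$ changes the kernel by an analytic function. The analytic part $V'-\Lambda f_0'$ of $W'$ also contributes an analytic function. What is left is
\[
-\frac{m\Lambda}{\pi^2}\,\text{p.v.}\!\int_0^{x_0}\frac{2t^m\,dt}{t^2-x^2}.
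\]
For $m=1$ the integral is $\ln(x_0^2-x^2)-2\ln|x|$. For $m\ne1$ we use
\[
\text{p.v.}\!\int_0^\infty\frac{2t^\nu\,dt}{t^2-x^2}=\pi\tan\frac{\pi\nu}2\,|x|^{\nu-1},\qquad|\nu|<1 .
\]
If $m<1$, take $\nu=m$. If $m>1$, first write $t^m=t^{m-2}(t^2-x^2)+x^2t^{m-2}$ and take $\nu=m-2$. In both cases the integral is $\pi\tan(\pi m/2)|x|^{m-1}$ plus an analytic function. Since $-\tan(\pi m/2)=\cot(\pi\gamma/2)$, this gives (iii).

\emph{Part (iv).} By (i), $\E_\Lambda[\sigma_\Lambda]=\frac12(\int W\sigma_\Lambda\,dx+\mu)$, where $\mu=W(0)-\int\ln|x|\,\sigma_\Lambda\,dx$. The contribution of a neighborhood of the origin to each integral is analytic in $\Lambda$ by (iii). The rest is an integral of $rH$ times an analytic function along a fixed contour, so it is analytic as well.

\end{document}
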